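# Randomized Clipping for Private SGD: Stability and Privacy Amplification without Lipschitzness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy amplification by iteration and output perturbation both rely on the nonexpansiveness of gradient steps. Gradient clipping destroys this property, so the sharp guarantees have been limited to Lipschitz losses and generalized linear models. We show that they can be recovered for all smooth convex losses by multiplying each clipped gradient by an independent random scalar with mean one. With smoothness $\alpha$, step size $\eta\le1/\alpha$, batch size $b$ and multiplier variance of order $s^2$, the squared Gaussian privacy parameter of one pass is that of the Lipschitz case, up to a constant factor, plus $O(\eta\alpha/(bs^2))$. A matching lower bound holds for every unbiased randomization of clipping. As an application, we obtain a one-pass algorithm for private stochastic convex optimization with heavy-tailed gradients. It attains the benchmark rate with no extra logarithmic factor, for general losses with smoothness up to nearly $\sqrt n$. The proof adapts a Lyapunov function that Lei, Wang and Yuan used for the stability of variance reduction methods. Its gradient-difference term turns out to control the privacy cost of clipping.

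## 1 Introduction

Private stochastic gradient descent (SGD) clips each gradient and adds Gaussian noise [1]. Its usual analysis treats every iterate as public. If the intermediate iterates are hidden, much less noise suffices. Privacy amplification by iteration [12] lets the noise of later steps protect earlier examples. Output perturbation [11, 22] adds noise only at the end, and gives optimal rates in linear time. Both arguments use the nonexpansiveness of gradient steps on smooth convex losses [15]. Both also assume Lipschitz losses, so that clipping is never active.

For generalized linear models, a clipped gradient is the gradient of another convex loss [21]. In general it is not, and a clipped step can expand distances [3]. Altschuler and Talwar [2] raised the treatment of clipping as an open problem for hidden-state analyses. The same obstacle arises with heavy-tailed gradients. There, Asi, Liu and Tian [3] obtain a linear-time algorithm without logarithmic losses for generalized linear models. For general smooth losses, their result has extra logarithmic factors and a smoothness restriction that depends on the dimension.

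We remove the obstacle with one random scalar per gradient. The expected update is unchanged, and no additional gradient is evaluated. The paper makes three contributions.

1) We prove a hidden-state privacy bound for arbitrary smooth convex losses and all $\eta\le1/\alpha$ (Theorem 4.1). It covers amplification by iteration and output perturbation. For $n$ examples, a constant noise multiplier and batch size $\widetilde\Omega(\sqrt n)$, it recovers the Lipschitz amplification bound up to a constant factor (Corollary 4.2).

2) We show that the remaining cost of clipping is optimal, up to a constant, among all unbiased randomizations with the same variance bound (Theorem 5.1).

3) On a domain of diameter $D$ in $\mathbb R^d$, with second and $k$-th gradient moments bounded by $G_2^2$ and $G_k^k$, we give an $(\varepsilon,\delta)$-private algorithm that uses at most $n$ gradients. Its excess population risk is
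$$O\Big(\frac{G_2D}{\sqrt n}+G_kD\Big(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)^{1-1/k}+\frac{\alpha D^2\log^5(n/\delta)}{n}\Big)$$
(Theorem 6.2). Up to logarithms, the last term is the usual smoothness term of non-private SGD.

Our starting point is the stability analysis of SVRG and SAGA by Lei, Wang and Yuan [17]. They write an update as an SGD step plus a correction, and add squared gradient differences to the squared distance between two runs. Coercivity then pays for the correction. Their correction has mean zero, whereas the correction caused by clipping does not. We remove it by a change of measure on the random multipliers, whose cost is quadratic in the same gradient differences.

Section 2 reviews related work and Section 3 introduces the algorithm. Sections 4 and 5 prove the upper and lower bounds on privacy. Section 6 treats heavy-tailed optimization and Section 7 concludes. A composition lemma is proved in Appendix A.

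## 2 Related Work

**Algorithmic stability.** Hardt, Recht and Singer [15] derived the stability of SGD from nonexpansiveness, and [11, 22] converted it into privacy. The Lyapunov functions of [17] extend stability analysis to methods with reference gradients. Related two-trajectory arguments for SAGA appear in [13]. Steering one trajectory toward another by shifting its driving noise is a classical idea in ergodic theory [14].

**Hidden-state privacy.** The shift argument of [12] was developed further in [2, 5, 23]. Existing treatments of clipping for general losses use a Lipschitz constant larger than one for the update [7, 16], or contraction coefficients that depend on the diameter of the domain [4]. Random clipping factors also occur in [6], where they come from approximating gradient norms to save computation.

**Heavy-tailed private optimization.** Under $\rho$-concentrated privacy, the excess risk has the lower bound $\Omega\big(G_2D/\sqrt n+G_kD(\sqrt d/(n\sqrt\rho))^{1-1/k}\big)$ in the nontrivial regime [19]. As in [3], we take its value at $\rho=\varepsilon^2/\log(1/\delta)$ as the benchmark rate. The work [3] attains it up to logarithms in general. It removes the logarithms for smooth generalized linear models, and when each example comes with a known Lipschitz constant. Polynomial-time algorithms under pure privacy are given in [18].

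## 3 Problem Setup

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. Throughout, every loss $\ell(\cdot;z)$ is convex and $\alpha$-smooth on $\mathbb R^d$. No bound on its gradient is assumed. Two datasets $S=(z_1,\dots,z_n)$ and $S'$ are neighbors if they differ in one position. The symbol $\lesssim$ hides universal constants.

### 3.1 Stability and Privacy

An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if its output laws $P,P'$ on any two neighbors satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for all events $O$.

**Definition 3.1.** Let $\delta_\mu(\varepsilon)=\mathbb E(1-e^{\varepsilon-Z})_+$, where $Z\sim N(\mu^2/2,\mu^2)$. Two laws $P,P'$ are *$(\mu,p)$-close* if, for all $\varepsilon\ge0$ and all events $O$,
$$P(O)\le e^\varepsilon P'(O)+\delta_\mu(\varepsilon)+(1+e^\varepsilon)p,$$
and the same holds with $P$ and $P'$ exchanged.

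The case $p=0$ is $\mu$-Gaussian differential privacy [9]. The function $\delta_\mu$ is nondecreasing in $\mu$, and standard Gaussian estimates give
$$\delta_\mu(0)\le\mu/2,\qquad \delta_\mu(\varepsilon)\le e^{-\varepsilon^2/(8\mu^2)}\quad\text{for }\varepsilon\ge\mu^2.\tag{3.1}$$

**Lemma 3.2 (Coercivity, see [15]).** For all $w,w',z$,
$$\langle w-w',\nabla\ell(w;z)-\nabla\ell(w';z)\rangle\ge\alpha^{-1}\|\nabla\ell(w;z)-\nabla\ell(w';z)\|^2.$$

The next lemma is a form of fully adaptive Gaussian composition [20]. We include its short proof.

**Lemma 3.3 (Gaussian shifts).** Let $\xi=(\xi_1,\dots,\xi_N)$ consist of independent standard Gaussian vectors, and let $h_k$ be a measurable function of $\xi_1,\dots,\xi_{k-1}$. Let $\Psi,\Psi'$ be measurable maps. Suppose that on an event $\mathcal E$ we have $\sum_k\|h_k\|^2\le\mu^2$ and $\Psi(\xi)=\Psi'(\xi+h)$. Then
$$\mathbb P(\Psi(\xi)\in O,\ \mathcal E)\le e^\varepsilon\,\mathbb P(\Psi'(\xi)\in O)+\delta_\mu(\varepsilon).$$

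*Proof.* Set the shifts to zero from the first index at which their cumulative squared norm would exceed $\mu^2$. This changes nothing on $\mathcal E$. Append a Gaussian coordinate that both maps ignore, and choose its shift so that the total squared norm is exactly $\mu^2$.

Let $X=\sum_k\langle h_k,\xi_k\rangle$. Successive conditioning gives $\mathbb Ee^{\lambda X-\lambda^2\mu^2/2}=1$ for all real $\lambda$, so $X\sim N(0,\mu^2)$. Under the measure with density $e^{-X-\mu^2/2}$, the sequence $\xi+h$ is standard Gaussian. With $U=\{\Psi'(\xi+h)\in O\}$, we therefore have
$$\mathbb P(U)-e^\varepsilon\mathbb P(\Psi'(\xi)\in O)=\mathbb E\big[\mathbf 1_U(1-e^{\varepsilon-X-\mu^2/2})\big]\le\delta_\mu(\varepsilon).$$
The event in the statement is contained in $U$. ∎

### 3.2 SGD with Randomized Clipping

For a threshold $C>0$, the clipping factor is $c(g)=C/\max\{C,\|g\|\}$. Let $[x]$ denote the truncation of $x$ to the interval $[-1/3,1/3]$. For $s\in(0,1]$ and $\xi\sim N(0,1)$, define
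$$\zeta=e^{[s\xi]}/m_s,\qquad m_s=\mathbb Ee^{[s\xi]}\in[1,e^{1/3}].\tag{3.2}$$
Then $\mathbb E\zeta=1$, $1/2\le\zeta\le3/2$, and $\operatorname{Var}\zeta\le\mathbb E(e^{[s\xi]}-1)^2\le2s^2$.

> **Algorithm 1: SGD with randomized clipping**
>
> **Input:** $w_0\in\mathcal W$, fixed index sets $B_1,\dots,B_T$ of size $b$, parameters $\eta,C,s>0$ and $\sigma\ge0$.
>
> For $t=1,\dots,T$:
> 1. For $j\in B_t$, compute $g_{t,j}=\nabla\ell(w_{t-1};z_j)$ and $c_{t,j}=c(g_{t,j})$.
> 2. For $j\in B_t$, draw a fresh $\xi_{t,j}\sim N(0,1)$ and form $\zeta_{t,j}$ by (3.2).
> 3. Draw $\nu_t\sim N(0,I_d)$ and set
> $$w_t=\Pi\Big(w_{t-1}-\frac\eta b\sum_{j\in B_t}\zeta_{t,j}c_{t,j}g_{t,j}+\sigma\nu_t\Big).$$

We write $\sigma=\kappa\eta C/b$, so that $\kappa$ is the usual noise multiplier.

**Lemma 3.4.** For all $g,g'\in\mathbb R^d$,
$$\Big(\log\frac{c(g)}{c(g')}\Big)^2\le\frac{c(g)\|g-g'\|^2}{C^2},\qquad |c(g)-c(g')|\,\|g'\|\le c(g)\|g-g'\|.$$

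*Proof.* Put $A=\max\{C,\|g\|\}$ and define $A'$ likewise, so that $|A-A'|\le\|g-g'\|$. The inequality $|\log x|\le|\sqrt x-1/\sqrt x|$ gives
$$\log^2(A/A')\le\frac{(A-A')^2}{AA'}\le\frac{\|g-g'\|^2}{AC}.$$
For the second claim, use $|c(g)-c(g')|=C|A-A'|/(AA')$ and $\|g'\|\le A'$. ∎

## 4 Stability and Privacy Analysis

We compare runs on datasets that differ in position $i$. Primes denote quantities of the second run.

**Technical strategies.** For an example shared by the two datasets,
$$cg-c'g'=c\,(g-g')+(c-c')\,g'.$$
The first term is an SGD step with a common step size. The second is a correction that can cause expansion. We shift the Gaussian variable behind $\zeta'$ so that $\zeta'c'=\zeta c$, which removes the correction. To account for these shifts, we use the Lyapunov function
$$\Phi_t=\|w_t-w_t'\|^2+\sum_{k=1}^tQ_k,\qquad Q_k=\frac{3\eta}{4b\alpha}\sum_{j\in B_k\setminus\{i\}}c_{k,j}\|g_{k,j}-g'_{k,j}\|^2.\tag{4.1}$$
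It can increase only when example $i$ is used. By Lemma 3.4, its second part bounds the total squared shift.

In the theorem below, $a_t$ is the amount of discrepancy assigned to the noise of step $t$, as in [12].

**Theorem 4.1 (Privacy bounds).** Let $S,S'$ differ in position $i$, and let $\eta\le1/\alpha$. Put $\Delta=3\eta C/b$ and $\Delta_t=\Delta\mathbf 1\{i\in B_t\}$. Choose $a_1,\dots,a_T\ge0$ such that $r_t:=\sum_{k\le t}(\Delta_k-a_k)\ge0$ for all $t$, and set
$$H=\sum_{t=1}^T\Delta_t(2r_{t-1}+\Delta_t),\qquad p=2bTe^{-1/(18s^2)}.$$
Let $F$ be a measurable map into a Euclidean space such that $\|F(w_{0:T})-F(w'_{0:T})\|\le\bar r$ whenever $\|w_t-w'_t\|\le r_t$ for all $t$. Let $\nu$ be an independent standard Gaussian vector and let $\tau\ge0$.

Then the laws of $F(w_{0:T})+\tau\nu$ under $S$ and $S'$ are $(\mu,p)$-close for each of the two values
$$\mu^2=\frac{\bar r^2}{\tau^2}+\frac1{\sigma^2}\sum_ta_t^2+\frac{4b\alpha H}{3\eta s^2C^2},\tag{4.2}$$
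$$\mu^2=\frac{\bar r^2}{\tau^2}+\frac2{\sigma^2}\sum_ta_t^2+\frac{6\eta\alpha H}{\sigma^2}.\tag{4.3}$$
Here $0/0=0$, and an infinite value of $\mu$ makes no claim.

*Proof.* For (4.2), first consider the untruncated algorithm, which uses $\zeta=e^{s\xi}/m_s$. It agrees with Algorithm 1 on the event $\mathcal E$ that all $|s\xi_{t,j}|\le1/3$. A union bound gives $\mathbb P(\mathcal E^c)\le p$. Order the Gaussian variables as they are drawn, with $\nu$ last.

*The coupling.* Run the untruncated algorithm on $S'$ with $\xi'_{t,j}=\xi_{t,j}+h_{t,j}$, where
$$h_{t,j}=s^{-1}\log(c_{t,j}/c'_{t,j})\quad(j\ne i),\qquad h_{t,i}=0.$$
These shifts depend only on earlier steps. For $j\neq i$ they give $\zeta'_{t,j}c'_{t,j}=\zeta_{t,j}c_{t,j}=:\theta_{t,j}$. Write $u_t=w_t-w'_t$ and
$$\tilde u_t=u_{t-1}-\frac\eta b\sum_{j\in B_t\setminus\{i\}}\theta_{t,j}(g_{t,j}-g'_{t,j}).$$
Before noise and projection, the two runs differ by
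$$y_t=\tilde u_t-\mathbf 1\{i\in B_t\}\,\frac\eta b\,\zeta_{t,i}\,(c_{t,i}g_{t,i}-c'_{t,i}g'_{t,i}).$$
Let $\pi_t$ be the projection of $y_t$ onto the ball of radius $a_t$ about the origin, and take $\sigma\nu_t'=\sigma\nu_t+\pi_t$. This shift is determined before $\nu_t$ is drawn. Since $\Pi$ is nonexpansive,
$$\|u_t\|\le(\|y_t\|-a_t)_+.\tag{4.4}$$

*The Lyapunov recursion.* Work on $\mathcal E$. Lemma 3.2 and the Cauchy–Schwarz inequality give
$$\|\tilde u_t\|^2\le\|u_{t-1}\|^2-\frac\eta{b\alpha}\sum_{j\in B_t\setminus\{i\}}\theta_{t,j}(2-\eta\alpha\theta_{t,j})\|g_{t,j}-g'_{t,j}\|^2.$$
Since $\eta\alpha\le1$, $c\le1$ and $\zeta\in[1/2,3/2]$, we have $\theta(2-\eta\alpha\theta)\ge c\,\zeta(2-\zeta)\ge3c/4$. Hence
$$\|\tilde u_t\|^2\le\|u_{t-1}\|^2-Q_t.$$
Clipped gradients have norm at most $C$, so $\|y_t\|\le\|\tilde u_t\|+\Delta_t$. By (4.4) and induction, $\|u_t\|\le r_t$ for all $t$. Consequently,
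$$\|u_t\|^2\le(\|\tilde u_t\|+\Delta_t)^2\le\|u_{t-1}\|^2-Q_t+\Delta_t(2r_{t-1}+\Delta_t).$$
Summing over $t$ yields
$$\sum_tQ_t\le\Phi_T\le H.\tag{4.5}$$

*The cost of the coupling.* Lemma 3.4 and (4.5) imply
$$\sum_{t,j}h_{t,j}^2\le\frac1{s^2C^2}\cdot\frac{4b\alpha}{3\eta}\sum_tQ_t\le\frac{4b\alpha H}{3\eta s^2C^2}.$$
The shifts of the $\nu_t$ have total squared norm at most $\sum_ta_t^2/\sigma^2$. A final shift of $\nu$, of norm at most $\bar r/\tau$, makes the outputs equal. Lemma 3.3 therefore applies with (4.2). Returning to the truncated algorithm costs $p$ under $S$ and $e^\varepsilon p$ under $S'$. Exchanging the datasets gives the reverse inequality.

*The second bound.* For (4.3), use Algorithm 1 itself, with the same multipliers in both runs. Define $\tilde u_t$, $y_t$ and $\pi_t$ as above, with $\theta_{t,j}=\zeta_{t,j}c_{t,j}$. Before noise and projection, the runs now differ by $y_t-d_t$, where
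$$d_t=\frac\eta b\sum_{j\in B_t\setminus\{i\}}\zeta_{t,j}(c_{t,j}-c'_{t,j})g'_{t,j}.$$
Take $\sigma\nu'_t=\sigma\nu_t+\pi_t-d_t$. Then (4.4) holds, and so do $\|u_t\|\le r_t$ and (4.5). By Lemma 3.4,
$$\|d_t\|^2\le\frac{9\eta^2}{4b}\sum_{j\in B_t\setminus\{i\}}c_{t,j}^2\|g_{t,j}-g'_{t,j}\|^2\le3\eta\alpha Q_t.$$
Thus $\sum_t\|\pi_t-d_t\|^2\le2\sum_ta_t^2+6\eta\alpha H$. Shift $\nu$ as before and apply Lemma 3.3. ∎

Any desired value of $p$ is obtained by taking $s^{-2}=18\log(2bT/p)$.

**Corollary 4.2.** Let $\eta\le1/\alpha$ and let $p$ be as in Theorem 4.1.

(a) *Amplification by iteration.* Run $E$ cyclic epochs over $M=n/b$ disjoint batches. Let $N_i$ be the number of steps from the last use of example $i$ to the end, inclusive. The laws of $w_T$ are $(\mu,p)$-close with
$$\mu^2=\frac9{\kappa^2}\Big(\frac{E-1}M+\frac1{N_i}\Big)+\frac{12E\eta\alpha}{bs^2}.\tag{4.6}$$
If $b\ge\kappa\sqrt n/s$, this is at most $\frac{21}{\kappa^2}\big(\frac{E-1}M+\frac1{N_i}\big)$. For $E=1$ and any $b$, one may also take
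$$\mu^2=\frac{18}{\kappa^2N_i}+\frac{66\,\eta\alpha}{\kappa^2+bs^2}.\tag{4.7}$$

(b) *Output perturbation.* Let $\sigma=0$ and use each example at most $E$ times. For a fixed convex combination $\bar w$ of the iterates, the laws of $\bar w+\tau\nu$ are $(\mu,p)$-close with
$$\mu^2=E^2\Big(\frac{\Delta^2}{\tau^2}+\frac{12\eta\alpha}{bs^2}\Big).$$

*Proof.* (a) Starting at each of the first $E-1$ uses of example $i$, set $a_t=\Delta/M$ for $M$ steps. Starting at the last use, set $a_t=\Delta/N_i$. Then $r_T=0$, and $r_{t-1}=0$ whenever $i\in B_t$. Hence $\bar r=0$ and $H=E\Delta^2$, and (4.2) gives (4.6).

If $b\ge\kappa\sqrt n/s$, the last term of (4.6) is at most $12E/(\kappa^2M)$, and $N_i\le M$. For (4.7), take the better of (4.2) and (4.3), and use $\min\{12/(bs^2),54/\kappa^2\}\le66/(\kappa^2+bs^2)$.

(b) Take $a_t=0$, so that $\bar r\le E\Delta$ and $H\le E^2\Delta^2$. ∎

**Remark 4.3 (Novelty).** The function (4.1) is modeled on the SAGA Lyapunov function of [17]. There, the gradient differences close a recursion and are discarded in the final bound. Here their sum is the quantity we need, because it pays for equalizing all the clipping factors of the two runs. A step can distinguish the runs through its clipping factor only if its gradients differ, and then coercivity brings the runs closer. The number of clipped steps therefore never enters the bound.

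### 4.1 Discussion with Existing Work

For $C$-Lipschitz losses without clipping, the shift argument [5, 12] gives the first term of (4.6), with $4$ in place of $9$. Corollary 4.2 recovers this term with no gradient bound. The analyses of clipping in [4, 7, 16] also apply to nonconvex losses, but they do not recover it.

The linear-time approach of [3] limits the number of clipped steps with the sparse vector technique. Theorem 4.1 requires no such test and allows every gradient to be clipped.

One part of the Lipschitz theory is not recovered here. On bounded domains, [2] obtains a bound that eventually stops growing with the number of epochs. Our additional term continues to grow with $E$.

## 5 A Lower Bound for Unbiased Clipping Rules

The second term of (4.7) does not decrease as the pass gets longer. We show that no unbiased randomization of clipping can avoid it.

**Theorem 5.1 (Lower bound).** Let $\psi$ be a randomized map on $\mathbb R^2$ with
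$$\mathbb E\psi(g)=c(g)g,\qquad\mathbb E\|\psi(g)-c(g)g\|^2\le VC^2\quad\text{for all }g.$$
Consider one pass of Algorithm 1 over consecutive batches, started at $0$, with each $\zeta_{t,j}c_{t,j}g_{t,j}$ replaced by an independent evaluation of $\psi(g_{t,j})$. Suppose that $\eta\le1/\alpha$ and $\eta\alpha(\kappa^2+bV)\le b^2$, and put
$$K=\max\Big\{1,\Big\lceil8000\sqrt{(\kappa^2+bV)/(\eta\alpha)}\Big\rceil\Big\}.$$
There are a strip $\mathcal W\subset\mathbb R^2$ and five convex $\alpha$-smooth losses with the following property. For every $T\ge K/b+2$, some two neighbors, differing in one of the first $K$ positions, give laws of $w_T$ at total variation distance at least $1/(2K)$. For each $\tau>0$, the same holds for $w_T+\tau\nu$ once $T$ is large enough.

*Proof.* Define
$$\lambda=\frac{\sqrt{\eta\alpha(\kappa^2+bV)}}b\le1,\qquad v=\sigma^2+\frac{\eta^2VC^2}b=\frac{\lambda^2\eta C^2}\alpha,\qquad y=\frac{K\eta C}{4b}\ge\frac{2000\lambda C}\alpha.$$
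Take $\mathcal W=\mathbb R\times[-y,y]$. Projection onto $\mathcal W$ leaves the first coordinate unchanged.

*A repelling pair of steps.* Let $q(u)$ be the truncation of $\alpha u/(2C)$ to $[-1,1]$. For $x=(x_1,x_2)$, consider the losses
$$\ell_0(x)=0,\qquad\ell_\pm(x)=\mp Cx_1,$$
$$\ell_1(x)=C(4x_1+2x_2)+C\int_0^{x_1+x_2}q(u)\,du,\qquad\ell_2(x)=-C(4x_1+2x_2).$$
All five are convex and $\alpha$-smooth. The gradients of $\ell_1$ and $\ell_2$ are always clipped. After clipping, their first coordinates are $Cf(q(x_1+x_2))$ and $-Cf(0)$, where
$$f(q)=\frac{4+q}{\sqrt{(4+q)^2+(2+q)^2}},\qquad f'(q)=\frac{-2(2+q)}{((4+q)^2+(2+q)^2)^{3/2}}\le-\frac1{100}\quad\text{on }[-1,1].$$

Apply a batch of copies of $\ell_1$ at $x\in\mathcal W$, followed by a batch of copies of $\ell_2$. The conditional means of the two increments of the first coordinate sum to $\eta C\big(f(0)-f(q(x_1+x_2))\big)$. Put $\gamma=\eta Cq(y)/100>0$. The sum is at least $\gamma$ if $x_1\ge2y$, and at most $-\gamma$ if $x_1\le-2y$. Since $\lambda\le q(y)\le1$ and $\eta\alpha\le1$,
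$$y\gamma\ge20v,\qquad y\eta C\ge2000v,\qquad y^2\ge4\cdot10^6v.\tag{5.1}$$

*Two datasets at distance $K$.* Choose $t_0\in\{\lceil K/b\rceil,\lceil K/b\rceil+1\}$ such that $T-t_0$ is even. The dataset $S_\pm$ begins with $K$ copies of $\ell_\pm$, padded with $\ell_0$ to fill $t_0$ batches. Batches of $\ell_1$ and $\ell_2$ alternate afterwards.

Let $X_t$ be the martingale part of the first coordinate of $w_t$. Each of its increments has conditional variance at most $v$. At time $t_0$, the first coordinate equals $\pm4y+X_{t_0}$.

The Hájek–Rényi–Chow inequality [8] states that, for a square-integrable martingale $(Y_j)_{j\ge0}$ and positive nondecreasing numbers $b_j$,
$$\mathbb P(\exists j:|Y_j|\ge b_j)\le\frac{\mathbb EY_0^2}{b_0^2}+\sum_{j\ge1}\frac{\mathbb E(Y_j-Y_{j-1})^2}{b_j^2}.$$
Apply it with $Y_j=X_{t_0+2j}$ and $b_j=2y+j\gamma/2$. By (5.1) and $t_0\le2+4y/(\eta C)$, the right side is at most
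$$\frac{t_0v}{4y^2}+\frac{2v}{y\gamma}\le\frac v{2y^2}+\frac v{y\eta C}+\frac1{10}<\frac18.$$

Outside this event, induction on $j$ shows that under $S_+$ the first coordinate at time $t_0+2j$ is at least
$$4y+j\gamma-b_j=2y+j\gamma/2.$$
Under $S_-$, the same argument bounds it above by $-2y-j\gamma/2$. Thus the first coordinate of $w_T$ is positive with probability at least $7/8$ under $S_+$ and at most $1/8$ under $S_-$. If $(T-t_0)\gamma\ge12\tau$, the corresponding probabilities for $w_T+\tau\nu$ are at least $3/4$ and at most $1/4$.

In either case the total variation distance is at least $1/2$. Pass from $S_-$ to $S_+$ one example at a time. One of these $K$ replacements changes the law by at least $1/(2K)$. ∎

**Remark 5.2 (Sharpness).** The lower bound has order $\min\{1,\sqrt{\eta\alpha/(\kappa^2+bV)}\}$. For Algorithm 1 we can take $V=2s^2$. By (3.1) and (4.7), its total variation distance is
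$$\lesssim\frac1{\kappa\sqrt{N_i}}+\sqrt{\frac{\eta\alpha}{\kappa^2+bs^2}}+p.$$
The middle term is therefore optimal up to a constant.

For example, take $\eta=1/\alpha$, $\kappa=1$, $p=1/n$ and $b$ of order $\sqrt{n\log n}$. With deterministic clipping ($V=0$), an example in the first batch can change the law of the last iterate by $\Omega(1)$. With Algorithm 1, the change is $\widetilde O(n^{-1/4})$.

## 6 Excess Population Risk Analysis

Now let the examples be independent draws from one distribution. Let $L(w)=\mathbb E\ell(w;z)$, and let $w^*$ minimize $L$ over $\mathcal W$. Assume that $\mathcal W$ has diameter at most $D$ and that, for some $k\ge2$,
$$\sup_{w\in\mathcal W}\mathbb E\|\nabla\ell(w;z)\|^j\le G_j^j,\qquad j\in\{2,k\}.\tag{6.1}$$
This is weaker than the assumption in [3], where the supremum is inside the expectation. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$.

A direct use of Corollary 4.2(b) would require $\eta\alpha$ to be at most about $\varepsilon^2$. We avoid this restriction by processing the data in randomly ordered blocks. The following lemma is proved in Appendix A.

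**Lemma 6.1 (Shuffled blocks).** There is a universal constant $c_0\in(0,10^{-3}]$ for which the following holds. Let $\mu=c_0\varepsilon/\sqrt{\log(1/\delta)}$, and suppose that
$$e^{-\Gamma}\le\min\{c_0\delta,\mu^2\},\qquad\Gamma^2\le R\le1/(8\mu^2\Gamma).$$
Permute $N$ examples uniformly and form $R$ consecutive blocks of length $T$, where $RT\le N/2$. For $j=1,\dots,R$, apply a mechanism with fresh randomness to block $j$ and the earlier outputs. Suppose that, for any fixed earlier outputs, each mechanism has $(\mu\sqrt R,e^{-\Gamma})$-close laws on neighboring blocks. Then the sequence of outputs is $(\varepsilon,\delta)$-DP.

We combine the lemma with the localization scheme of [11], using growing clipping thresholds as in [3]. With $\mu$ as in Lemma 6.1, set
$$\Gamma=\log\frac{n^2}{c_0\delta},\qquad s^2=\frac1{36\Gamma},\qquad C=G_k\Big(\frac{n\mu}{\sqrt d}\Big)^{1/k},$$
$$\eta=\min\Big\{\frac D{G_2\sqrt n},\ \frac{D\mu}{C\sqrt d},\ \frac1{\alpha(8\Gamma)^5}\Big\},\qquad R^*=\Big\lfloor\frac1{8\mu^2\Gamma}\Big\rfloor.$$

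> **Algorithm 2: One-pass optimization with heavy tails**
>
> Fix $x_0\in\mathcal W$. If $n\mu<\sqrt d$, return $x_0$. Otherwise, for $l=1,\dots,J:=\lfloor\log_2n\rfloor-1$:
> 1. Set $n_l=\lfloor2^{-l}n\rfloor$, $\eta_l=16^{-l}\eta$, $C_l=2^lC$ and $\tau_l=6\eta_lC_l/\mu$.
> 2. Set $R_l=\min\{R^*,\lfloor n_l/2\rfloor\}$ if this number is at least $\Gamma^2$, and $R_l=1$ otherwise.
> 3. Randomly permute $n_l$ fresh examples and form $R_l$ blocks of length $T_l=\lfloor n_l/(2R_l)\rfloor$.
> 4. On each block in turn, run one pass of Algorithm 1 with $b=1$, $\sigma=0$ and parameters $\eta_l,C_l,s$. Release $w_{T_l}$ and $T_l^{-1}\sum_{t<T_l}w_t$, each with independent $N(0,\tau_l^2I_d/R_l)$ noise. The first block starts at $x_{l-1}$. Each later block starts at the projection of the preceding released last iterate.
> 5. Let $x_l$ be the projection of the mean of the released averages.
>
> Return $x_J$.

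**Theorem 6.2 (Excess population risk).** Algorithm 2 is $(\varepsilon,\delta)$-DP on all datasets and evaluates at most one gradient per example. Under (6.1), its output $x$ satisfies
$$\mathbb EL(x)-L(w^*)\lesssim\frac{G_2D}{\sqrt n}+G_kD\Big(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)^{1-1/k}+\frac{\alpha D^2\log^5(n/\delta)}n.$$

*Proof.* On $\mathcal W$ we have $\|\nabla L\|\le\min\{G_2,G_k\}$. If $n\mu<\sqrt d$, the trivial bound $G_kD$ suffices. Assume otherwise. Then $\mu\ge1/n$, $n\ge4$ and $e^{-\Gamma}\le\min\{c_0\delta,\mu^2\}$.

*Privacy.* The phases use disjoint examples, so it suffices to treat one phase with a fixed starting point. Apply (4.2) to a block, with $a_t=0$, $\Delta=3\eta_lC_l$, $H=\Delta^2$ and $\bar r=\sqrt2\Delta$. Its output laws are $(\mu_l,e^{-\Gamma})$-close, where
$$\mu_l^2=\tfrac12\mu^2R_l+432\,\Gamma\alpha\eta_l.$$
Here we used $2T_le^{-2\Gamma}\le e^{-\Gamma}$. If $T_l=1$, the second term can be omitted, because the block has no shared example and the coupling shifts no multiplier. This covers the case $R_l=\lfloor n_l/2\rfloor$. Otherwise, one of the following holds:

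- $R_l=R^*\ge\Gamma^2$, so $\mu^2R_l\ge1/(16\Gamma)$.
- $R_l=1$ and $R^*<\Gamma^2$, so $\mu^2\ge1/(16\Gamma^3)$.
- $R_l=1$ and $\lfloor n_l/2\rfloor<\Gamma^2$, so $2^{-l}\le5\Gamma^2/n\le5\Gamma^2\mu$.

In each case $16^{-l}\le25\Gamma^4\mu^2R_l$. Together with $\alpha\eta\le(8\Gamma)^{-5}$, this gives $432\,\Gamma\alpha\eta_l\le\mu^2R_l/2$. Thus every block has $(\mu\sqrt{R_l},e^{-\Gamma})$-close laws.

If $R_l>1$, Lemma 6.1 applies. If $R_l=1$, then (3.1) gives $\delta_\mu(\varepsilon)+(1+e^\varepsilon)e^{-\Gamma}\le\delta$.

*Risk.* Put $\beta=G_k^k/C^{k-1}$. Since $(\|g\|-C_l)_+\le\|g\|^k/C_l^{k-1}$ and $\mathbb E\zeta=1$, the gradient estimator in phase $l$ has conditional bias at most $2^{-l}\beta$. Its conditional second moment is at most $3G_2^2/2$. For any $u\in\mathcal W$ determined before the phase, convexity gives
$$\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2-2\eta_l\,\mathbb E[L(w_{t-1})-L(u)]+2^{1-l}\eta_l\beta D+\tfrac32\eta_l^2G_2^2.$$
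Each restart between blocks adds at most $d\tau_l^2/R_l$ to the expected squared distance. Let $\bar w_l$ be the mean of the noiseless block averages. Summing over the phase gives
$$\mathbb E[L(\bar w_l)-L(u)]\le\frac{\mathbb E\|x_{l-1}-u\|^2+d\tau_l^2}{2\eta_lR_lT_l}+2^{-l}\beta D+\tfrac34\eta_lG_2^2.\tag{6.2}$$

Use $u=w^*$ for $l=1$, and $u=\bar w_{l-1}$ for $l>1$. Our parameter choices imply
$$\mathbb E\|x_l-\bar w_l\|^2\le d\tau_l^2\le36\cdot64^{-l}D^2,\qquad\eta_lR_lT_l\ge32^{-l}\eta n/8.$$
Hence the first term on the right of (6.2) is $\lesssim2^{-l}D^2/(\eta n)$. Also,
$$\mathbb E[L(x_J)-L(\bar w_J)]\le6\cdot8^{-J}G_2D\lesssim G_2D/n^3.$$
Summing (6.2) over the phases yields
$$\mathbb EL(x_J)-L(w^*)\lesssim\frac{D^2}{\eta n}+\eta G_2^2+\beta D+\frac{G_2D}{n^3}\lesssim\frac{G_2D}{\sqrt n}+\frac{CD\sqrt d}{n\mu}+\beta D+\frac{\alpha D^2\Gamma^5}n.$$
The two middle terms both equal $G_kD(\sqrt d/(n\mu))^{1-1/k}$, which proves the bound. ∎

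**Remark 6.3.** The last term is absorbed whenever
$$\alpha\le\frac{G_2\sqrt n}{D\log^5(n/\delta)}.$$
This condition involves neither $d$ nor $\varepsilon$. Under it, one pass attains the benchmark rate of Section 2 up to a universal constant. For general smooth losses, [3] summarizes its requirement as $\alpha=\widetilde O\big((G_k/D)\,\varepsilon^{3/2}\sqrt{n/d}\big)$, with a somewhat looser exact condition, and its risk bound contains additional logarithmic factors.

## 7 Conclusion

One random multiplier per gradient makes clipping compatible with amplification by iteration and output perturbation on all smooth convex losses. The remaining privacy cost is optimal among unbiased randomizations of clipping. The method also gives the heavy-tailed benchmark rate in one pass without a generalized linear structure.

Two questions remain. Our guarantees contain the small error $p$, and we do not know whether they can be obtained under exact concentrated privacy. It is also open whether a rule that uses a constant number of gradients per example can recover the bounded-domain guarantee of [2] without Lipschitzness.

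## Appendix A: Proof of Lemma 6.1

Put $p=e^{-\Gamma}$, $\mu_0=\mu\sqrt R$ and $\varepsilon_0=\mu_0\sqrt{8\Gamma}\le1$. By (3.1), $\delta_{\mu_0}(\varepsilon_0)\le p$.

*Reduction to mixtures.* We use the swapping argument of [10]. Put the differing example last, order the others uniformly, and swap position $N$ with a uniform position $I\in\{1,\dots,N\}$. This produces a uniform permutation. Condition on the initial order of the other examples.

Let $P$ and $P'$ be the output laws under the two datasets, and let $Q$ be the output law without the swap. The law $Q$ does not depend on the differing example.

Given $I>(j-1)T$, the first $j-1$ outputs are independent of $I$. Therefore, given these outputs, the probability that $I$ lies in block $j$ satisfies
$$q_j\le\frac T{N-(j-1)T}\le\frac1R.$$
Under $P$, the next output has conditional law $(1-q_j)P_0+q_jP_1$. Here $P_0$ is its conditional law under $Q$. The law $P_1$ is a mixture of laws that are $(\mu_0,p)$-close to $P_0$, so it is itself $(\mu_0,p)$-close to $P_0$.

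*Truncating the likelihood ratio.* Write $P_1=fP_0+P_1^\perp$, with $P_1^\perp$ singular to $P_0$. Let $\mathbb E_0$ denote expectation under $P_0$, and let $\|\cdot\|_1$ be the total variation norm. For $x\in[0,1]$, closeness gives
$$\|P_1^\perp\|_1+\mathbb E_0(f-e^x)_+\le\delta_{\mu_0}(x)+4p,\qquad\mathbb E_0(e^{-x}-f)_+\le\delta_{\mu_0}(x)+4p.\tag{A.1}$$

Let $\bar f$ be the truncation of $f$ to $[e^{-\varepsilon_0},e^{\varepsilon_0}]$, and put $X_j=\bar f-\mathbb E_0\bar f$. Then $\mathbb E_0X_j=0$ and $|X_j|\le3\varepsilon_0$. Taking $x=\varepsilon_0$ in (A.1) gives $\|P_1-\bar fP_0\|_1\le10p$. Hence $|1-\mathbb E_0\bar f|\le10p$, and
$$\|P_1-(1+X_j)P_0\|_1\le20p.\tag{A.2}$$

For $Z\sim N(\mu_0^2/2,\mu_0^2)$, we have $\delta_{\mu_0}(x)\le\mathbb E(Z-x)_+$. Thus $\int_0^\infty\delta_{\mu_0}(x)\,dx\le\mathbb EZ^2/2\le\mu_0^2$. Together with (A.1) and $p\le\mu_0^2$, this yields
$$\mathbb E_0X_j^2\le\mathbb E_0(\bar f-1)^2\le2\int_1^{e^{\varepsilon_0}}\mathbb E_0(f-u)_+\,du+2\int_{e^{-\varepsilon_0}}^1\mathbb E_0(u-f)_+\,du\le40\mu_0^2.$$

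*Composition.* Let $\lambda=20\log(1/\delta)/\varepsilon\ge1$. Since $R\ge\Gamma^2$ and $\Gamma\ge\log(1/\delta)$,
$$\lambda q_j|X_j|\le3\lambda\varepsilon_0/R\le180c_0\le1/4.$$
Thus $(1+q_jX_j)P_0$ is a probability kernel. Let $\tilde P$ be the law of the process with these kernels. By (A.2), each kernel is within total variation distance $10p/R$ of the true one. Hence $\tilde P$ is within distance $10p$ of $P$.

For $\theta\in\{1+\lambda,-\lambda\}$ and $|x|\le1/(4\lambda)$, Taylor's theorem gives $(1+x)^\theta\le1+\theta x+3\lambda^2x^2$. Let $Y=d\tilde P/dQ=\prod_j(1+q_jX_j)$. Successive conditioning gives, for both values of $\theta$,
$$\mathbb E_QY^\theta\le\exp(120\lambda^2\mu_0^2/R)=\exp\big(48000\,c_0^2\log(1/\delta)\big)\le1/\delta.$$
By Markov's inequality, both $\tilde P(Y>e^{\varepsilon/2})$ and $Q(Y<e^{-\varepsilon/2})$ are at most $e^{-\lambda\varepsilon/2}/\delta=\delta^9$.

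The same argument applies to $P'$, with the same $Q$. For every event $O$ we obtain
$$P(O)\le e^{\varepsilon/2}Q(O)+\delta^9+10p,\qquad Q(O)\le e^{\varepsilon/2}\big(P'(O)+10p\big)+\delta^9.$$
Therefore
$$P(O)\le e^\varepsilon P'(O)+3\delta^9+40p\le e^\varepsilon P'(O)+\delta.$$
Averaging over the order of the other examples proves the lemma, with $c_0=10^{-3}$. ∎
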